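# Nonlinear Span-n Sequences with Almost Ideal Autocorrelation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Golomb conjectured that a binary sequence of period $2^n-1$ is an m-sequence if it contains every nonzero $n$-tuple once and all its out-of-phase autocorrelation coefficients equal $-1$. We prove that this statement becomes false when a bounded number of shifts is excused. For every $n\ge 44$ there is a sequence, not an m-sequence, that contains every nonzero $n$-tuple once and has autocorrelation $-1$ at all but at most 240 nonzero shifts. If the $n$-tuple condition is weakened to Golomb's run postulate, then 8 exceptional shifts suffice for every $n\ge 24$. The conjecture itself, with no shift excused, is not settled here.

# 1 Introduction

Consider a binary sequence $s=(s_t)_{t\in\mathbb Z}$ of period $N=2^n-1$. Its *autocorrelation function* is

$$C_s(\tau)=\sum_{t=0}^{N-1}(-1)^{s_t+s_{t+\tau}}. \qquad (1.1)$$

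We call a shift $\tau\in\{1,\dots,N-1\}$ *exceptional* if $C_s(\tau)\ne-1$. A sequence with no exceptional shift has *ideal autocorrelation*. A *run* is a maximal string of equal symbols. The sequence has the *run property* if one period consists of $2^{n-2-i}$ 0-runs and $2^{n-2-i}$ 1-runs of each length $i\le n-2$, one 0-run of length $n-1$, and one 1-run of length $n$. It has *span $n$* if every nonzero $n$-tuple occurs exactly once in a period. Span $n$ implies the run property, and the run property implies balance. Balance, the run property and ideal autocorrelation are Golomb's three randomness postulates [1]. The m-sequences satisfy all three and have span $n$. We call a sequence of period $N$ *nonlinear* if it is not an m-sequence.

Cai [2] showed that runs and autocorrelation are closely tied: $C_s$ is determined by the numbers of strings of consecutive runs (see also [3]). It is therefore natural to ask how much the two kinds of condition force together. In 1980 Golomb [4] conjectured that span $n$ and ideal autocorrelation characterize m-sequences. To our knowledge this is still open. With the run property in place of span $n$, Cheng and Golomb [5] found a counterexample of period 127, but we know of no infinite family.

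In this paper, we show that both characterizations fail for all large $n$ once ideal autocorrelation is slightly relaxed.

1. For every $n\ge44$ there is a nonlinear span-$n$ sequence with at most 240 exceptional shifts among the $2^n-2$.
2. For every $n\ge24$ there is a nonlinear sequence with the run property and exactly 8 exceptional shifts.
3. For every sufficiently large $n$ there is a nonlinear span-$n$ sequence whose out-of-phase autocorrelation is at most $8^{\sqrt n}=N^{o(1)}$ in absolute value.

So Golomb's conjecture, if true, tolerates neither 240 unrestricted errors nor errors of size $8^{\sqrt n}$ at every shift. The first two families are obtained by applying a fixed Boolean function, a *filter*, to an m-sequence. Proposition 2.5 shows that a nonlinear filter on at most $n/2$ consecutive symbols always leaves an exceptional shift, so filters of this kind cannot refute the conjecture itself.

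Several ingredients come from earlier work. That filtering can disturb only a few autocorrelation coefficients is familiar from geometric sequences [6]. Our span-preserving filters are conserved-landscape cellular automata [7], and the simplest one appears as $(0\star-110)$ in the classification of Haugland and Omland [8]. The closest work is that of Rozhkov [9, 10] and Sarantsev [11]. They found families of filters and feedback functions for which $n$ consecutive outputs determine the state, and used them to build nonlinear shift registers. Our key step, Theorem 3.6, is a statement of this type that leaves all but a bounded number of feedback coefficients free. This freedom allows us to prove that a *primitive* feedback polynomial is available in every large degree. The third family uses cancelling changes of the feedback, an idea related to Dubrova's cross-join construction [12].

Section 2 collects the tools. Section 3 states and proves the main results. Section 4 gives examples, and Section 5 gives applications.

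# 2 Preliminaries

This section treats word counts in m-sequences, primitive polynomials with prescribed coefficients, and the autocorrelation of a filtered m-sequence. Throughout, $n\ge3$, $F=\mathbb F_{2^n}$, and $\mathrm{Tr}$ is the trace from $F$ to $\mathbb F_2$. Symbols are added modulo 2, and $\bar b=1+b$. We write $\varphi$ for Euler's function and $\omega$ for the number of distinct prime factors of $N$.

## 2.1 m-Sequences and Runs

Let $p(x)=\sum_{j=0}^np_jx^j\in\mathbb F_2[x]$ be primitive of degree $n$, with root $\alpha$. The *m-sequence of $p$* is $a_t=\mathrm{Tr}(\alpha^t)$. Its $N$ shifts and the zero sequence are all the solutions of

$$\sum_{j=0}^np_ja_{t+j}=0. \qquad (2.1)$$

A nonzero word of length $l\le n$ occurs $2^{n-l}$ times in a period, and the zero word occurs once less. A word $(b_0,\dots,b_n)$ occurs once if it is nonzero and $\sum p_jb_j=0$. Otherwise it does not occur [1].

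For a sequence $s$ of period $N$, let $Z_l$ and $U_l$ be the numbers of occurrences per period of the words $0^l$ and $1^l$.

**Proposition 2.1** *If $Z_l=2^{n-l}-1$ for $1\le l\le n-1$ and $U_l=2^{n-l}$ for $1\le l\le n$, then $s$ has the run property.*

**Proof** An occurrence of $0^n$ contains two occurrences of $0^{n-1}$, so $Z_n=0$. In the same way $U_{n+1}=0$. The number of 0-runs of length $l$ is $Z_l-2Z_{l+1}+Z_{l+2}$, and likewise for 1-runs. Substitution gives the required numbers. □

## 2.2 Primitive Polynomials

Let $K$ be a finite field, $M\in K[x]$ a monic polynomial, and $e\ge0$. Put

$$G_K=\big(1+zK[z]\bmod z^{e+1}\big)\times\big(K[x]/M\big)^*.$$

A monic polynomial $P$ coprime to $M$ has the class $[P]=(z^{\deg P}P(1/z),\,P\bmod M)\in G_K$, and classes multiply. We use the following form of Weil's theorem [13, 14].

**Theorem 2.2** *For every nontrivial character $\Psi$ of $G_K$,*

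$$\Big|\sum_{\xi\in K,\ M(\xi)\ne0}\Psi([x-\xi])\Big|\le(e+\deg M-1)\sqrt{|K|}.$$

The next proposition is a standard application. We give the proof because we need the constants.

**Proposition 2.3** *Let $M=x^u(x+1)^v$ with $u\ge2$ and $v\ge0$, and let $0\le e<n$. Put $h=e+u+v-1$ and $\Gamma=2^{e+u-1+\max(v-1,0)}$. Let $\nu$ be the number of primitive elements of $F$ whose minimal polynomial $p$ satisfies*

$$p\equiv1\pmod M,\qquad p_{n-1}=\dots=p_{n-e}=0.$$

*Then*

$$\nu>\frac{\varphi(N)}{N}\Big(\frac{2^n}{\Gamma}-h\,2^{\omega+n/2}\Big). \qquad (2.2)$$

**Proof** By the Chinese remainder theorem, $G_{\mathbb F_2}$ is the product of the groups $1+z\mathbb F_2[z]\bmod z^j$ for $j=e+1,u,v$. Its order is therefore $\Gamma$. Let $\mathrm{Nm}:G_F\to G_{\mathbb F_2}$ be the product of the $n$ Galois conjugates. In each factor,

$$\mathrm{Nm}(1+\theta z^i)\equiv1+\mathrm{Tr}(\theta)z^i\pmod{z^{i+1}}\qquad(i\ge1),$$

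so $\mathrm{Nm}$ is onto. The map $\epsilon:G_F\to F^*$ that evaluates the second component at $x=0$ is also onto.

Take characters $\chi$ of $F^*$ and $\psi$ of $G_{\mathbb F_2}$. The order of $\chi\circ\epsilon$ is odd, and the order of $\psi\circ\mathrm{Nm}$ is a power of 2. Their product is thus trivial only when both $\chi$ and $\psi$ are trivial. In every other case Theorem 2.2 bounds

$$S(\chi,\psi)=\sum_{M(\xi)\ne0}\chi(\xi)\,\psi(\mathrm{Nm}[x+\xi])$$

by $h2^{n/2}$ in absolute value. In the trivial case $S(\chi,\psi)\ge2^n-2$.

For primitive $\xi$, the class $\mathrm{Nm}[x+\xi]$ is that of its minimal polynomial, and our conditions say that this class is the identity. The usual character formula for the primitive elements gives

$$\nu=\frac{\varphi(N)}{N\Gamma}\sum_{d\mid N}\frac{\mu(d)}{\varphi(d)}\sum_{\mathrm{ord}\,\chi=d}\ \sum_\psi S(\chi,\psi)\ \ge\ \frac{\varphi(N)}{N\Gamma}\Big(2^n-2-(\Gamma2^\omega-1)h2^{n/2}\Big).$$

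Since $h2^{n/2}>2$, this proves (2.2). □

**Corollary 2.4** *The following primitive polynomials of degree $n$ exist.*

1. *For $n\ge44$, one of the form $x^n+1+\sum_{j=2}^{n-8}p_jx^j$.*
2. *For $n\ge24$, one with $p_2=0$ and $\sum_{j\text{ even}}p_j=1$.*

**Proof** For item 1 take $(e,u,v)=(7,2,0)$, so that $h\Gamma=2^{11}$. Then $\nu>0$ if $n\ge22+2\omega$. This holds when $\omega\le11$. The product of the first twelve odd primes exceeds $2^{47}$, so for $\omega\ge12$ we have $2^n>2^{47}4^{\omega-12}$, and it holds again.

For item 2 take $(e,u,v)=(0,3,2)$, so that $h\Gamma=2^5$. Then $\nu>0$ if $n\ge10+2\omega$. This holds when $\omega\le7$. The product of the first eight odd primes exceeds $2^{26}$, so for $\omega\ge8$ we have $2^n>2^{26}4^{\omega-8}$, which suffices. Finally, $p\equiv1\pmod{x^3}$ gives $p_2=0$, and $p\equiv1\pmod{x^2+1}$ gives the condition on the even coefficients. □

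## 2.3 Observations

Let $f(v_0,\dots,v_k)$ be a balanced Boolean function with $f(0)=0$. We index its Walsh coefficients by the polynomials $\lambda=\sum_{i=0}^k\lambda_ix^i\in\mathbb F_2[x]$:

$$(-1)^{f(v)}=\sum_\lambda\hat f(\lambda)(-1)^{\sum\lambda_iv_i}.$$

Let $\Lambda=\{\lambda:\hat f(\lambda)\ne0\}$. Since $f$ is balanced, $0\notin\Lambda$. For a rational function $\rho\in\mathbb F_2(x)$ put

$$B_f(\rho)=\sum_{\lambda,\lambda'\in\Lambda,\ \lambda/\lambda'=\rho}\hat f(\lambda)\hat f(\lambda').$$

**Proposition 2.5** *Let $2k<n$, let $a$ be the m-sequence of $p$, and let $s_t=f(a_t,\dots,a_{t+k})$ with $f$ as above. The equation $\alpha^\tau=\rho(\alpha)$ is a bijection between the exceptional shifts $\tau$ of $s$ and the rational functions $\rho\ne1$ with $B_f(\rho)\ne0$. Under this bijection,*

$$C_s(\tau)=-1+2^nB_f(\rho). \qquad (2.3)$$

*In particular, $s$ has at most $|\Lambda|(|\Lambda|-1)$ exceptional shifts. If $f$ is not linear, then $s$ has at least one, and so $s$ is not an m-sequence.*

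**Proof** For $\xi\in F$ put $\tilde f(\xi)=f(\mathrm{Tr}(\xi),\dots,\mathrm{Tr}(\alpha^k\xi))$. Then $s_t=\tilde f(\alpha^t)$ and $(-1)^{\tilde f(\xi)}=\sum_\lambda\hat f(\lambda)(-1)^{\mathrm{Tr}(\lambda(\alpha)\xi)}$. Orthogonality of additive characters gives

$$C_s(\tau)+1=\sum_{\xi\in F}(-1)^{\tilde f(\xi)+\tilde f(\alpha^\tau\xi)}=2^n\sum_{\lambda(\alpha)=\alpha^\tau\lambda'(\alpha)}\hat f(\lambda)\hat f(\lambda').$$

No nonzero polynomial of degree at most $2k$ vanishes at $\alpha$. Hence distinct quotients $\lambda/\lambda'$ take distinct nonzero values at $\alpha$. This proves the bijection and (2.3).

If $f$ is not linear, then $|\Lambda|\ge2$. The group $\mathbb F_2(x)^*$ is free abelian, so it has a total order compatible with multiplication. The quotient $\rho=\max\Lambda/\min\Lambda\ne1$ has only one representation, and therefore $B_f(\rho)\ne0$. □

Thus a fixed filter has a bounded number of exceptional shifts. The difficulty is to preserve the exact statistics of words of length $n$.

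# 3 Main Result

We state the results as three theorems.

**Theorem 3.1** *For every $n\ge44$ there is a nonlinear span-$n$ sequence of period $2^n-1$ with at most 240 exceptional shifts. It differs in at least $7\cdot2^{n-8}$ positions per period from every sequence of that period with ideal autocorrelation.*

**Theorem 3.2** *For every $n\ge24$ there is a nonlinear sequence of period $2^n-1$ with the run property and exactly 8 exceptional shifts. Its autocorrelation is $-1+2^{n-2}$ at four of them and $-1-2^{n-2}$ at the other four.*

**Theorem 3.3** *For every sufficiently large $n$ there is a nonlinear span-$n$ sequence $s$ of period $N=2^n-1$ such that $|C_s(\tau)|\le8^{\sqrt n}$ for $1\le\tau\le N-1$.*

We begin with the filters for Theorem 3.1. Only the case $\ell=0$ of the following definition is needed for that theorem.

**Definition 3.4** *Let $\ell\ge0$ and $r=2\ell+4$, and let $W$ be a nonempty set of binary words of length $\ell$. For a binary sequence $a$, put $g_t(a)=1$ if*

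$$(a_{t+2},\dots,a_{t+r})=w\,1^{\ell+2}\,0\quad\text{for some }w\in W,$$

*and $g_t(a)=0$ otherwise. Define*

$$m_t(a)=\bar a_{t-1}\,g_t(a),\qquad \Phi(a)_t=a_t+m_t(a).$$

For $\ell=0$ the set $W$ consists of the empty word, and

$$\Phi(a)_t=a_t+\bar a_{t-1}\,a_{t+2}\,a_{t+3}\,\bar a_{t+4}. \qquad (3.1)$$

It will be important that $m_t$ reads neither $a_t$ nor $a_{t+1}$. Item 2 of the next lemma is the usual argument for conserved landscapes [7, 8].

**Lemma 3.5** *Let $a$ be any binary sequence and let $s=\Phi(a)$. For every $t$:*

1. *$g_t(a)g_{t+1}(a)=0$, and $m_t(a)m_{t+\delta}(a)=0$ for $1\le\delta\le r$;*
2. *$m_t(s)=m_t(a)$, and hence $\Phi(s)=a$;*
3. *$m_t(a)=\bar s_{t-1}\,g_t(a)$.*

**Proof** If $g_t(a)=1$, then $a_{t+r}=0$ and $a_{t+i}=1$ for $\ell+2\le i\le r-1$. For $1\le\delta\le\ell+2$, the condition $g_{t+\delta}(a)=1$ would require $a_{t+r}=1$. For $\ell+3\le\delta\le r$, the condition $m_{t+\delta}(a)=1$ would require $a_{t+\delta-1}=0$. Both are impossible, which proves item 1.

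Suppose $m_t(a)=1$. By item 1, $\Phi$ changes none of the positions read by $m_t$, so $m_t(s)=1$. Now suppose $m_t(s)=1$ and $m_t(a)=0$. Then $m_i(a)=1$ for some position $i$ read by $m_t$. Hence $m_i(s)=1$, contrary to item 1 applied to $s$. This proves item 2.

Finally, $s_{t-1}=a_{t-1}+\bar a_{t-2}\,g_{t-1}(a)$ and $g_{t-1}(a)g_t(a)=0$. This gives item 3. □

The invertibility of $\Phi$ does not by itself preserve span $n$, since inverting $\Phi$ on a window uses symbols outside the window. The next theorem obtains the missing symbols at each end of the window from the opposite end.

**Theorem 3.6** *Let $n\ge2r+3$, and let $a$ be the m-sequence of a primitive polynomial*

$$p(x)=x^n+1+\sum_{j=2}^{n-2r}p_jx^j. \qquad (3.2)$$

*Then $\Phi(a)$ is a nonlinear span-$n$ sequence with at most $2^r(2^r-1)$ exceptional shifts.*

**Proof** Let $a$ first be any solution of (2.1), possibly zero, and let $s=\Phi(a)$. We show that $s_0,\dots,s_{n-1}$ determine $a_0,\dots,a_{n-1}$. The recurrence reads

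$$a_{t+n}=a_t+c_t,\qquad c_t=\sum_{j=2}^{n-2r}p_ja_{t+j}. \qquad (3.3)$$

We recover the symbols in the following order.

1. The value $a_t=\Phi(s)_t$ depends only on $s_{t-1},\dots,s_{t+r}$. This gives $a_1,\dots,a_{n-r-1}$, which include $a_1,\dots,a_r$.
2. For $-1\le t\le r-1$, every index in $c_t$ lies between $1$ and $n-r-1$. So $c_{-1},\dots,c_{r-1}$ are known, and (3.3) gives $a_{n+1},\dots,a_{n+r-1}$.
3. These are exactly the symbols read by $g_{n-1}$. By Lemma 3.5 we obtain $a_{n-1}=s_{n-1}+\bar s_{n-2}\,g_{n-1}(a)$.
4. By (3.3), $a_{-1}=a_{n-1}+c_{-1}$. Since $g_0$ reads $a_2,\dots,a_r$, we obtain $a_0=s_0+\bar a_{-1}g_0(a)$, and then $a_n=a_0+c_0$.
5. Now $a_{n-1},\dots,a_{n+r-1}$ are all known. The formula $a_t=s_t+\bar s_{t-1}g_t(a)$ gives $a_t$ successively for $t=n-2,n-3,\dots,n-r$.

Hence the $2^n$ solutions of (2.1) give $2^n$ different words $(s_0,\dots,s_{n-1})$. The zero solution gives the zero word. The other solutions are the shifts of the m-sequence, and $\Phi$ commutes with shifts. So the image of the m-sequence has span $n$.

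Write $\Phi(a)_{t+1}=f(a_t,\dots,a_{t+r+1})$. Then $f=v_1+m(v_0,v_3,\dots,v_{r+1})$, where $m(0)=0$ and $m$ equals 1 on a fraction $|W|2^{-r}\in(0,\tfrac1{16}]$ of its inputs. Thus $f$ is balanced and not linear, and

$$\Lambda\subseteq x+\mathrm{span}\{1,x^3,x^4,\dots,x^{r+1}\}. \qquad (3.4)$$

So $|\Lambda|\le2^r$. Since $2(r+1)<n$, Proposition 2.5 completes the proof. □

**Proof of Theorem 3.1:**

Apply Theorem 3.6 with $r=4$ to a polynomial from item 1 of Corollary 2.4. The resulting sequence $s$ has at most $16\cdot15=240$ exceptional shifts.

For the filter (3.1) we have $\hat f(x)=7/8$, and $\hat f=\pm1/8$ on the other fifteen polynomials in (3.4). Consider $\rho=(1+x+x^4)/x$. The nonzero multiples of $1+x+x^4$ of degree at most 5 are

$$1+x+x^4,\qquad x+x^2+x^5,\qquad 1+x^2+x^4+x^5,$$

and only the first belongs to $\Lambda$. Hence $|B_f(\rho)|=7/64$, and $|C_s(\tau)+1|=7\cdot2^{n-6}$ at the corresponding shift. Changing one symbol per period changes $C_s(\tau)$ by at most 4. This proves the last assertion. □

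**Proof of Theorem 3.2:**

Let $n\ge5$, and let $a$ be the m-sequence of a primitive polynomial with

$$p_2=0,\qquad\sum_{j\text{ even}}p_j=1. \qquad (3.5)$$

By Corollary 2.4, such a polynomial exists for every $n\ge24$. Define

$$s_t=a_{t+2}+\bar a_t\,a_{t+1}. \qquad (3.6)$$

We first check the run property. A word of length $l$ has exactly four preimages of length $l+2$ under (3.6), one for each choice of the first two symbols. Table I lists the preimages of the constant words. Its last column is the sum $\sum p_jb_j$ for the preimage $(b_0,\dots,b_n)$ of length $n+1$, computed from (3.5) and $p_0=p(1)=1$.

**Table I:** *The preimages of constant words.*

| Word | Preimage | $\sum p_jb_j$ |
|---|---|---|
| $0^l$ | $000000\cdots$ | $0$ |
| $0^l$ | $100000\cdots$ | $1$ |
| $0^l$ | $110000\cdots$ | $1+p_1$ |
| $0^l$ | $011000\cdots$ | $p_1$ |
| $1^l$ | $111111\cdots$ | $1$ |
| $1^l$ | $101010\cdots$ | $1$ |
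| $1^l$ | $010101\cdots$ | $0$ |
| $1^l$ | $001010\cdots$ | $0$ |

For $l\le n-2$ the preimages have length at most $n$. The counts in Section 2.1 then give $Z_l=2^{n-l}-1$ and $U_l=2^{n-l}$.

For $l=n-1$, exactly one nonzero preimage of $0^l$ and exactly two preimages of $1^l$ have sum 0. So $Z_{n-1}=1$ and $U_{n-1}=2$.

A preimage of $1^n$ occurs in $a$ exactly when both of its subwords of length $n+1$ have sum 0, and then it occurs once. This holds only for $001010\cdots$, so $U_n=1$. By Proposition 2.1, $s$ has the run property.

For the autocorrelation, put $y=x+1$ and $q=x^2+x+1$. The nonzero Walsh coefficients of $f=v_2+\bar v_0v_1$ are

$$\hat f(x^2)=\hat f(xy)=\hat f(q)=\tfrac12,\qquad \hat f(y^2)=-\tfrac12.$$

The quotient $y/x$ occurs twice, and its two contributions cancel. The other quotients different from 1 are, up to inversion, given by

$$B_f(q/x^2)=B_f(q/(xy))=\tfrac14,\qquad B_f(y^2/x^2)=B_f(q/y^2)=-\tfrac14.$$

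Since $B_f(1/\rho)=B_f(\rho)$, the theorem follows from Proposition 2.5. □

**Proof of Theorem 3.3:**

Let $a_t=\mathrm{Tr}(\alpha^t)$ be any m-sequence of period $N$. We change few of its symbols while keeping span $n$. Choose $\kappa\in F^*$ with $\mathrm{Tr}(\alpha^i\kappa)=0$ for $0\le i\le n-2$. Put

$$k=\lceil\sqrt{n/2}\,\rceil,\qquad D=\lceil k2^{n/k}\rceil.$$

Since $\binom{D+1}{k}\ge((D+1)/k)^k>2^n$, two different $k$-subsets of $\{0,\dots,D\}$ give the same sum $\sum_j\alpha^{-j}$. Translating their symmetric difference gives a set $J\subseteq\{0,\dots,D\}$ with

$$0\in J,\qquad |J|\le2k,\qquad\sum_{j\in J}\alpha^{-j}=0.$$

For $i\in\mathbb Z$ let $\kappa_i=\sum_{j\in J,\,j\le i}\kappa\alpha^{-j}$. Then $\kappa_0=\kappa$, and $\kappa_i=0$ unless $0\le i<D$. Let $H_0$ be the $\mathbb F_2$-span of the elements $\kappa\alpha^{-j}$, $j\in J$. It contains every $\kappa_i$, and $|H_0|\le2^{2k-1}$.

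Choose a coset $H=\eta+H_0$ such that $0\notin H$ and $H\cap\alpha^iH=\emptyset$ for $1\le i<D$. Each equation $\alpha^i(\eta+b)=\eta+b'$ with $b,b'\in H_0$ excludes one value of $\eta$. In total at most $D|H_0|^2=2^{O(\sqrt n)}$ values are excluded, so the choice is possible for large $n$. Define

$$\pi(\xi)=\xi+\sum_{i\in\mathbb Z}1_H(\alpha^{-i}\xi)\,\alpha^i\kappa_i,$$

where $1_H$ is the indicator function of $H$. The sets $\alpha^iH$, $0\le i<D$, are disjoint. The map $\pi$ translates each of them onto itself and fixes every other element. So $\pi$ permutes $F^*$. Moreover,

$$\pi(\alpha\xi)+\alpha\pi(\xi)=\sum_i1_H(\alpha^{1-i}\xi)\,\alpha^i(\kappa_i+\kappa_{i-1})=\kappa\sum_{j\in J}1_H(\alpha^{1-j}\xi)\in\{0,\kappa\}.$$

Put $\xi_t=\pi(\alpha^t)$ and $s_t=\mathrm{Tr}(\xi_t)$. The last formula gives $\mathrm{Tr}(\alpha^i\xi_{t+1})=\mathrm{Tr}(\alpha^{i+1}\xi_t)$ for $0\le i\le n-2$. Therefore

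$$s_{t+i}=\mathrm{Tr}(\alpha^i\xi_t)\qquad(0\le i\le n-1).$$

As $\xi_t$ runs through $F^*$, the sequence $s$ has span $n$. Also $s\ne a$, because $\pi$ moves the points of $H$.

The sequences $s$ and $a$ differ in at most $D2^{2k-1}$ positions per period. Hence, for $1\le\tau\le N-1$,

$$|C_s(\tau)|\le1+D2^{2k+1}=O\big(\sqrt n\,2^{2\sqrt{2n}}\big),$$

which is less than $8^{\sqrt n}$ for large $n$.

Finally, suppose that $s$ is an m-sequence. Then the nonzero periodic sequence $s+a$ satisfies a linear recurrence of order $2n$, so it has a 1 among any $2n$ consecutive symbols. This gives at least $N/(2n)$ differences, a contradiction for large $n$. □

Theorem 3.6 also yields very many sequences if more exceptional shifts are allowed.

**Corollary 3.7** *Fix $0<\varepsilon<1/2$. For all sufficiently large $n$ there are at least $2^{N^{\varepsilon/4}/8}-1$ nonlinear span-$n$ sequences, no two of them shifts of each other, each with at most $N^\varepsilon$ exceptional shifts.*

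**Proof** Take the largest $\ell$ with $4^r=2^{4\ell+8}\le N^\varepsilon$. Then $2^\ell>N^{\varepsilon/4}/8$. Apply Proposition 2.3 with $(e,u,v)=(2r-1,2,0)$, so that $h=2r$ and $\Gamma=4^r$. Since $2^\omega=N^{o(1)}$, a primitive polynomial (3.2) exists for large $n$.

Every nonzero word of length $r+2$ occurs in its m-sequence $a$. So the $2^{2^\ell}-1$ choices of $W$ give different sequences $\Phi(a)$. Each differs from $a$ in at most $2^{n-4}$ positions, whereas $a$ differs from each of its proper shifts in $2^{n-1}$ positions. Hence no two are shifts of each other. □

# 4 Examples

The bounds $n\ge44$ and $n\ge24$ serve only to guarantee a suitable primitive polynomial. Whenever one is at hand, the two constructions work for $n\ge11$ and $n\ge5$, respectively.

**Example 4.1** *The primitive polynomial $x^5+x^3+1$ satisfies (3.5). A shift of its m-sequence and the image under (3.6) are*

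$$a=(0000101011101100011111001101001),$$
$$s=(0011111010100001011100100110110).$$

*Write $R_i$ for a run of length $i$. Starting at the longest 1-run, $s$ is*

$$R_5R_1R_1R_1R_1R_4R_1R_1R_3R_2R_1R_2R_2R_1R_2R_3,$$

*which has the run property. Since $C_s(\tau)=C_s(31-\tau)$, Table II shows that there are exactly 8 exceptional shifts.*

**Table II:** *The autocorrelation of $s$.*

| $\tau$ | 1–4 | 5 | 6 | 7 | 8–10 | 11 | 12–15 |
|---|---|---|---|---|---|---|---|
| $C_s(\tau)$ | $-1$ | $-9$ | $-9$ | $7$ | $-1$ | $7$ | $-1$ |

**Example 4.2** *The primitive trinomials $x^{11}+x^2+1$, $x^{31}+x^3+1$ and $x^{127}+x^7+1$ have the form (3.2) with $r=4$. The filter (3.1) turns their m-sequences into nonlinear sequences of span 11, 31 and 127, each with at most 240 exceptional shifts. The last two trinomials also satisfy (3.5), so (3.6) gives sequences with the run property and 8 exceptional shifts.*

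# 5 Applications

We apply the constructions to low correlation zones, to the run criterion for cyclic difference sets, and to nonlinear shift registers.

## 5.1 Low Correlation Zones

The span property guarantees $C_s(\tau)=-1$ for $1\le|\tau|\le n-1$. For our sequences this zone can be made exponentially wide.

**Theorem 5.1** *For all sufficiently large $n$, the sequence in Theorem 3.1 can be chosen so that $C_s(\tau)=-1$ for $1\le|\tau|\le\sqrt{\varphi(N)}/200$.*

**Proof** By Proposition 2.3, at least $(1-o(1))\varphi(N)/256$ primitive elements $\alpha$ can be used in the proof of Theorem 3.1. If $\tau\ge1$ is exceptional, then $\alpha$ is a root of $\lambda+x^\tau\lambda'$ for two distinct polynomials $\lambda,\lambda'$ in (3.4).

This polynomial is nonzero. Indeed, both $\lambda$ and $\lambda'$ contain the term $x$. So $\lambda=x^\tau\lambda'$ would force $\tau=1$, and then $\lambda$ would contain $x^2$, which it does not. The degree is at most $\tau+5$. Hence at most

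$$240\sum_{\tau=1}^{L}(\tau+5)=120L^2+1320L$$

elements $\alpha$ give an exceptional shift in $\{1,\dots,L\}$. For $L=\lfloor\sqrt{\varphi(N)}/200\rfloor$ and large $n$, this is less than $\varphi(N)/300$, so some $\alpha$ remains. □

## 5.2 Cyclic Difference Sets

Following [2], let $\gamma$ be the number of runs of $s$, let $\mathcal N_s(\cdot)$ count the run strings of a given type, and put

$$\gamma_{\mathcal P(t)}=\sum_{i_1+\dots+i_j=t}(-1)^j\mathcal N_s(R_{i_1}\cdots R_{i_j}).$$

Cai [2, Theorem 5.5] proved that $s$ corresponds to a cyclic difference set exactly when $\mathcal N_s(R_1)=\gamma/2$ and $\gamma_{\mathcal P(t)}=0$ for $2\le t\le N-2$. Almost all of these equations, even together with the run property or span $n$, do not imply the rest.

**Theorem 5.2** *The sequences of Theorem 3.1 ($n\ge44$) and Theorem 3.2 ($n\ge24$) do not correspond to difference sets. They satisfy $\mathcal N_s(R_1)=\gamma/2$, and they satisfy $\gamma_{\mathcal P(t)}=0$ for all $t\in\{2,\dots,N-2\}$ with at most 720 and 24 exceptions, respectively.*

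**Proof** Both sequences have exceptional and non-exceptional shifts, so their out-of-phase autocorrelation is not constant. The run property gives $\gamma=2^{n-1}$ and $\mathcal N_s(R_1)=2^{n-2}$. The second difference of the formula in [2, Theorem 3.1] is

$$C_s(t+1)-2C_s(t)+C_s(t-1)=-4\gamma_{\mathcal P(t)}.$$

So each exceptional shift affects at most three of the equations. □

## 5.3 Nonlinear Shift Registers

Every span-$n$ sequence is generated by an $n$-stage feedback shift register. For our sequences the feedback can be written down.

**Theorem 5.3** *Let $n\ge44$. The sequence of Theorem 3.1 has linear complexity at most $\sum_{i=1}^4\binom ni$. It is generated by an $n$-stage shift register whose feedback function is nonlinear, has degree at most 16, and uses $O(n)$ gates.*

**Proof** The first assertion is Key's bound [15] for a filter of degree 4. For the second, define

$$b_t=s_t+\bar s_{t-1}s_{t+2}s_{t+3}\bar s_{t+4}\quad(1\le t\le n-5),\qquad b_{n-4}=s_{n-4},$$

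$$c'_t=\sum_{j=2}^{n-8}p_jb_{t+j}\quad(-1\le t\le4),\qquad d_t=b_t+c'_t\quad(1\le t\le4).$$

These are functions of $s_0,\dots,s_{n-1}$ of degree at most 4. We claim that

$$s_n=s_0+c'_0+\big(\bar s_{n-1}+c'_{-1}+\bar s_{n-2}\,d_1d_2\bar d_3\big)s_2s_3\bar s_4+\bar s_{n-1}\,d_2d_3\bar d_4. \qquad (5.1)$$

By the proof of Theorem 3.6, $c'_t=c_t$ for $t\le3$, $d_t=a_{n+t}$ for $1\le t\le3$, and the bracket in (5.1) equals $\bar a_{-1}$. Items 2 and 3 of Lemma 3.5, with the roles of $a$ and $s$ exchanged, give $m_0(a)=\bar a_{-1}s_2s_3\bar s_4$. So the first three terms of (5.1) add up to $a_0+c_0=a_n$.

It remains to identify the last term with $m_n(a)=\bar s_{n-1}a_{n+2}a_{n+3}\bar a_{n+4}$. Both vanish if $s_{n-1}=1$. If $s_{n-1}=0$, then $m_{n-4}(s)=0$, so $b_{n-4}=a_{n-4}$ and $d_4=a_{n+4}$. This proves (5.1), and the same argument applies to every shift of $s$.

The degree and the number of gates can be read from (5.1). The feedback is not linear because $s$ is not an m-sequence. □

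# References

[1] S. W. Golomb, *Shift Register Sequences*, Holden-Day, San Francisco, 1967.

[2] K. Cai, *Autocorrelation-run formula for binary sequences*, arXiv:0909.4592, 2009.

[3] J. Willms, *Autocorrelations of binary sequences and run structure*, arXiv:1206.4572, 2012.

[4] S. W. Golomb, *On the classification of balanced binary sequences of period $2^n-1$*, IEEE Trans. Inf. Theory, vol. 26, pp. 730–732, 1980.

[5] U. Cheng and S. W. Golomb, *On the characterization of PN sequences*, IEEE Trans. Inf. Theory, vol. 29, p. 600, 1983.

[6] A. Klapper, A. H. Chan and M. Goresky, *Cross-correlations of linearly and quadratically related geometric sequences and GMW sequences*, Discrete Appl. Math., vol. 46, pp. 1–20, 1993.

[7] T. Toffoli and N. Margolus, *Invertible cellular automata: a review*, Physica D, vol. 45, pp. 229–253, 1990.

[8] J. K. Haugland and T. Omland, *New classes of reversible cellular automata*, arXiv:2411.00721.

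[9] M. I. Rozhkov, *On some classes of nonlinear shift registers with the same cyclic structure*, Discrete Math. Appl., vol. 20, no. 2, pp. 127–155, 2010.

[10] M. I. Rozhkov, *Bijective mappings generated by filtering generator*, Prikl. Diskr. Mat., no. 1(23), pp. 27–39, 2014.

[11] A. V. Sarantsev, *Properties of substitutions generated by a class of filtering generators*, Mat. Vopr. Kriptogr., vol. 14, no. 1, pp. 99–114, 2023.

[12] E. Dubrova, *A scalable method for constructing Galois NLFSRs with period $2^n-1$ using cross-join pairs*, IEEE Trans. Inf. Theory, vol. 59, pp. 703–709, 2013.

[13] D. R. Hayes, *The distribution of irreducibles in $GF[q,x]$*, Trans. Amer. Math. Soc., vol. 117, pp. 101–127, 1965.

[14] G. Rhin, *Répartition modulo 1 dans un corps de séries formelles sur un corps fini*, Dissertationes Math., vol. 95, 1972.

[15] E. L. Key, *An analysis of the structure and complexity of nonlinear binary sequence generators*, IEEE Trans. Inf. Theory, vol. 22, pp. 732–736, 1976.
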